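# Counting the Local Minima of Non-overlapping Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local minima the empirical squared loss of a non-overlapping convolutional neural network (CNN) has. We answer this for one ReLU kernel of size $k$, with $r$ patches and $n$ noiseless Gaussian samples. The population loss of this model has no spurious local minimum, and for $r=1$ neither does the empirical loss. We show that for every $r\ge2$ and $k\ge2$, the number of spurious strict local minima *grows with the sample size*, at rate $n^{(k-1)/4}$. All of them predict worse than a constant. Divided by $n^{(k-1)/4}$, their number converges in distribution to an almost surely positive random variable, which we describe through the local time of a Gaussian field. We compute its mean for every $k$, and its law in closed form for $k=2$.

## 1 Introduction

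One-hidden-layer CNNs with non-overlapping patches and Gaussian inputs are a standard model for studying why gradient methods train neural networks. Two results suggest that their landscape is simple. Brutzkus and Globerson [BG17] proved that with one ReLU kernel, the population risk has no spurious local minimum. Zhong, Song and Dhillon [ZSD17] proved, also for multiple kernels, that the empirical Hessian at any fixed point near the ground truth is positive definite with high probability.

As [ZSD17] point out, a Hessian bound at fixed points is weaker than strong convexity. For ReLU the difference is large. The data cut the parameter space into cells, and on each cell the empirical risk is a convex quadratic, even far from the ground truth. Every stationary point inside a cell is therefore a local minimum. This raises a natural question: *how many local minima does the empirical risk have?*

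One might expect enough noiseless data to leave only the ground truth. We show that, as soon as two patches are pooled, more data produce more local minima. Our contributions are as follows.

1. We locate all local minima of the empirical risk. With one patch, the ground truth is the only one. With more patches, all others lie near one point on the ray opposite to the ground truth (Section 4).
2. With $r\ge2$ patches, we prove a limit law for their number at scale $n^{(k-1)/4}$, together with convergence of the mean. The limit has no mass at zero, so the rate describes typical samples (Section 5).
3. We show that order $n^{(k-1)/4}$ of these minima attract gradient descent locally, and that they persist when kernels are added to the trained network (Section 6).

## 2 Related Work

Recovery guarantees for one-hidden-layer CNNs have been extended to trained output weights [DLT+18, CG19] and to overlapping patches [GKM18]. Uniform local strong convexity is known in a smooth setting [FCL18]. These works analyze algorithms, population risks or a neighborhood of the ground truth. They do not count empirical local minima.

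For smooth losses with nondegenerate population critical points, empirical and population critical points correspond one to one when $n$ is large [MBM18]. Bad minima are known to arise from adversarial data [AHW95], and in the population risk of networks with several ReLU units [SS18]. Kac–Rice formulas have been used to count minima of smooth empirical risks in high dimension [MBB20, AMS25]. An early limit law for a count of false optima is due to Reeds [Ree85], for the Cauchy likelihood. There the count stays bounded in probability.

The closest works are [JLGJ18] and [WDJ26]. Jin, Liu, Ge and Jordan study how to avoid the shallow minima that sampling creates, with a ReLU unit as an example. Wang, Díaz and Jiang show that in nonsmooth optimization the empirical risk need not inherit a benign population landscape. They apply Kac–Rice formulas to the active equations that define candidate minima. The qualitative phenomenon is thus known. To our knowledge, its occurrence in the noiseless CNN, the growth rate and the limit law are new.

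We borrow several tools. The population saddle is from [BG17]. Optimality conditions at ReLU kinks appear in [YSJ19]. Our argument for $r=1$ is the usual monotonicity argument for a single neuron, as in [YS20]. The local rescaling follows cube root asymptotics [KP90]. The Fourier approach to local times is Berman's [Ber69, GH80], and the dyadic argument in Appendix D is in the spirit of Kahane's slow points [Kah85].

**Notations.** We write $z_+=\max(z,0)$, $z_-=\max(-z,0)$, $\bar w=w/\|w\|$ and $q=k-1$. The density of $\mathcal N(0,\sigma^2I_q)$ is $p_\sigma$. The integers $k\ge2$ and $r$ are fixed, constants may depend on them, and $n\to\infty$. The notation $\widetilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-s})$ for every $s$.

## 3 Problem Formulation

We use the model of [ZSD17] with one ReLU kernel. An input $x=(x_1,\dots,x_r)$ consists of independent patches $x_i\sim\mathcal N(0,I_k)$. The network output and the label are
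$$\Phi_w(x)=\sum_{i=1}^r(w^\top x_i)_+,\qquad y=\Phi_{w^*}(x).$$
By homogeneity we take $\|w^*\|=1$. Let $S$ consist of $n$ independent samples $(x_s,y_s)$, with patches $x_{si}$. The empirical and expected risks are
$$\widehat f_S(w)=\frac1{2n}\sum_{s=1}^n(\Phi_w(x_s)-y_s)^2,\qquad f_{\mathcal D}(w)=\mathbb E\widehat f_S(w).$$
A *cell* is a connected component of the complement of the hyperplanes $x_{si}^\perp$. Let $N_n$ be the number of strict local minima of $\widehat f_S$ other than $w^*$. Let $N_n^\circ$ be the number of these that lie inside cells.

Put
$$\eta=\frac r{2\pi},\qquad \rho_0=\frac{r-1}{\pi+r-1}.$$
If $\vartheta$ is the angle between $w$ and $w^*$, then, as in [BG17],
$$\mathbb E\Phi_w^2=\eta(\pi+r-1)\|w\|^2,\qquad \mathbb E[y\Phi_w]=\eta\|w\|\big(r-1+\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),\tag{1}$$
$$\nabla f_{\mathcal D}(w)=\eta\big[(\pi+r-1)w-(r-1+\sin\vartheta)\bar w-(\pi-\vartheta)w^*\big].\tag{2}$$
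For $r\ge2$, the nonzero critical points are $w^*$ and the degenerate saddle $-\rho_0w^*$.

## 4 Positive Definiteness of the Hessian and Location of Local Minima

**Theorem 4.1 (Location of local minima).** *The following hold w.o.p.*

1. *On every cell, $\frac r4I\preceq\nabla^2\widehat f_S\preceq r^2I$. Every local minimum is strict, and the closure of each cell contains at most one.*
2. *If $r=1$, the only local minimum is $w^*$.*
3. *If $r\ge2$, every other local minimum is within $O(n^{-1/4}\sqrt{\log n})$ of $-\rho_0w^*$.*

The proof is in Appendix B. By (1), each minimum in part 3 has expected risk
$$\frac r4\cdot\frac{\pi+2r-2}{\pi+r-1}+o(1)>\frac r4 .$$
For comparison, the constant predictor $\mathbb Ey$ has risk $\frac r4(1-\frac1\pi)$.

## 5 The Number of Spurious Local Minima

From now on $r\ge2$. We first define the quantities in the limit.

**Definition 5.1.** Let $z_1,\dots,z_r$ be independent standard Gaussians, and let $e=\sum_{i=2}^r\big(\rho_0(z_i)_+-(z_i)_-\big)$. Set
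$$a=\frac{r\rho_0}2,\qquad \kappa=\Big(\frac{r\,\mathbb Ee_-}{\sqrt{2\pi}}\Big)^{q},\qquad \tau^2=r\,\mathbb E\big[(\rho_0z_1+e)^2\mathbf 1_{z_1>0}\big].$$

**Definition 5.2.** For $v\in\mathbb R^q$, let $\Pi(v)=\|v\|I+vv^\top/\|v\|$, with $\Pi(0)=0$. Let $B:\mathbb R^q\to\mathbb R^q$ be the continuous centered Gaussian field with
$$\mathbb E[B(v)B(v')^\top]=\eta\,\mathbb E[e^2]\,\big(\Pi(v)+\Pi(v')-\Pi(v-v')\big).$$
For $\omega\in\mathbb R^q\setminus\{0\}$, let $X_\omega(v)=B(v)-\eta\Pi(\omega)v$. Its *local time* at $b\in\mathbb R^q$ is
$$\ell_\omega(b)=\limsup_{i\to\infty}\frac{\operatorname{vol}\{v:\|X_\omega(v)-b\|\le1/i\}}{\operatorname{vol}\{v:\|v\|\le1/i\}} .$$

**Theorem 5.3 (Limit law).** *Fix $k\ge2$ and $r\ge2$. Then $N_n/n^{q/4}$ converges in distribution to a random variable $\Lambda$ with $0<\Lambda<\infty$ almost surely. For bounded measurable $\psi$,*
$$\mathbb E\psi(\Lambda)=\int_{\mathbb R^q}p_\tau(\eta\|\omega\|\omega)\;\mathbb E\Big[\frac{\psi(\kappa\,\ell_\omega(0))}{\ell_\omega(0)}\Big]\,d\omega .\tag{3}$$
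*Moreover,*
$$\lim_{n\to\infty}\frac{\mathbb EN_n}{n^{q/4}}=\mathbb E\Lambda=\frac{\Gamma(q/4)}{2\,\Gamma(q/2)}\cdot\frac{\kappa}{(2\eta^2\tau^2)^{q/4}} .\tag{4}$$
*The same statements hold for $N_n^\circ$, with $a^q$ in place of $\kappa$.*

In particular, for each $\epsilon>0$ there are $c,C>0$ such that, for all large $n$, with probability at least $1-\epsilon$,
$$c\,n^{(k-1)/4}\le N_n^\circ\le N_n\le C\,n^{(k-1)/4}.$$

**Corollary 5.4 (Kernels of size two).** *If $k=2$, then $\Lambda$ is distributed as*
$$\frac{\kappa\,\mathcal E}{2\sqrt{\eta\tau|Z|}},$$
*where $\mathcal E$ is a standard exponential and $Z$ is an independent standard Gaussian.*

*Proof.* Here $X_\omega$ is a two-sided Brownian motion with drift of size $\mu=2\eta|\omega|$. Its local time at $0$ is a sum of two independent exponentials of mean $1/\mu$, one from each side. Weighting this law by $1/(\mu\ell)$ gives a single exponential of mean $1/\mu$. Now substitute $\tau Z=\eta|\omega|\omega$ in (3). ∎

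For example, $k=r=2$ gives $\kappa=\eta=1/\pi$ and $\tau^2=(1-\rho_0^2)/2$. The constant in (4) is then about $0.586$.

## 6 Gradient Descent and Multiple Kernels

**Corollary 6.1.** *W.o.p., each of the $N_n^\circ$ spurious minima $w$ inside cells has the following properties.*

1. *Gradient descent with step size $1/r^2$ converges linearly to $w$ from a neighborhood of $w$.*
2. *For every $t$, the point $(w/t,\dots,w/t)$ is a local minimum of the empirical risk of the $t$-kernel network $\sum_{j=1}^t\Phi_{w_j}$ on the same data.*

*Proof.* On a ball around $w$ contained in its cell, Theorem 4.1 shows that each step shrinks the distance to $w$ by a factor of at most $1-1/(4r)$. For part 2, a cell is an open convex cone. If all $w_j$ lie in it, then $\sum_j\Phi_{w_j}=\Phi_{\sum_jw_j}$ on the sample. ∎

Thus a zero gradient, together with Hessian bounds of the kind proved in [ZSD17], does not certify recovery, however large the sample is.

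## 7 Conclusion

Pooling two or more patches changes the number of spurious empirical minima from zero to order $n^{(k-1)/4}$, although the population risk has none. These minima occupy a shrinking region, so our result does not imply that randomly initialized gradient descent fails. We have treated fixed $k$ and $r$ and one true kernel. The count for growing dimension, or for several linearly independent true kernels, is not determined here.

## 8 Proof Sketch

### 8.1 Three scales

Parametrize directions near $-w^*$ by $u\in\mathbb R^q$, and let $Y(u)$ be $n$ times the tangential gradient. Because the saddle is degenerate, $\mathbb EY(u)\approx-n\eta\|u\|u$. The sampling error has order $\sqrt n$, so the zeros of $Y$ lie at $\|u\|\asymp n^{-1/4}$.

Near such a zero, a move of length $d$ changes the mean by about $n^{3/4}d$. It also crosses about $nd$ kinks, which add noise of size $\sqrt{nd}$. The noise dominates up to $d\asymp n^{-1/2}$.

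Cells have width about $1/n$, so a block of side $n^{-1/2}$ contains about $n^{q/2}$ of them. On this block $Y$ ranges over a set of volume about $n^{q/4}$, and each cell covers a constant volume. A typical value is therefore taken about $n^{q/4}$ times.

### 8.2 From the scales to a proof

Appendix C makes zero a typical value. We resample one Gaussian vector hidden in the data, which shifts the gradient without moving any nearby kink. The local minima are then counted, up to a negligible error, by the polytopes of an explicit family that contain a Gaussian point.

Appendix D shows that the local time of $X_\omega$ is positive at almost every level. This rules out an atom of $\Lambda$ at zero. Appendix E shows that the rescaled polytope count converges in $L^1$ to $\kappa$ times this local time, and Appendix F sums over blocks.

# Appendix

## A Preliminaries

Each function class below is given by one semialgebraic formula with finitely many real parameters, so it is a VC-subgraph class.

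**Fact A.1 (Empirical processes).** *Let $\{g\}$ be such a class of functions of the Gaussian input $x$, with envelope $G$.*

(a) *If $G$ is bounded by a fixed polynomial in $\|x\|$, then w.o.p., simultaneously for all $g$,*
$$\Big|\sum_s(g(x_s)-\mathbb Eg)\Big|\le\sqrt{n\,\mathbb Eg^2}\,\log n+\log^{O(1)}n.$$

(b) *$\mathbb E\sup_g|\sum_s(g(x_s)-\mathbb Eg)|\lesssim\sqrt{n\,\mathbb EG^2}$.*

(c) *Let $g_{n,v}$ be indexed by $v$ in a compact subset of $\mathbb R^q$, with envelopes $G_n$. Suppose that $\mathbb EG_n^2=O(1)$, $\mathbb EG_n^4=o(n)$, $\mathbb E(g_{n,v}-g_{n,v'})^2\lesssim\|v-v'\|$, and the covariances converge. Then $n^{-1/2}\sum_s(g_{n,v}(x_s)-\mathbb Eg_{n,v})$ converges in distribution, in the uniform norm, to a continuous centered Gaussian process.*

Parts (b) and (c) follow from Theorems 2.14.1 and 2.11.22 of [VW96]. Part (a) is Talagrand's inequality for VC classes [GG02], applied to dyadic ranges of $\mathbb Eg^2$ after truncating to $\|x\|\le\log n$. W.o.p. every sample satisfies this truncation.

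**Fact A.2 (Optimality at kinks).** *Fix $w$. Let $A$ be the set of patches $\alpha=(s,i)$ with $w^\top x_\alpha=0$, and assume these patches are linearly independent. For $\alpha=(s,i)$ let $R_\alpha=\Phi_w(x_s)-y_s$, and put $D=\sum_\alpha R_\alpha\mathbf 1_{w^\top x_\alpha>0}\,x_\alpha$. Then $w$ is a local minimum if and only if*
$$R_\alpha\ge0\ \text{ for all }\alpha\in A,\qquad\text{and}\qquad D+\sum_{\alpha\in A}\nu_\alpha R_\alpha x_\alpha=0\ \text{ for some }\nu\in[0,1]^A.$$

*Proof.* For small $v$, the difference $n\widehat f_S(w+v)-n\widehat f_S(w)$ equals
$$D^\top v+\sum_{\alpha\in A}R_\alpha(x_\alpha^\top v)_+$$
plus a nonnegative term of order $\|v\|^2$. So $w$ is a local minimum exactly when the displayed function is nonnegative. Testing vectors orthogonal to all $x_\alpha$, $\alpha\in A$, forces $D=-\sum_A\sigma_\alpha x_\alpha$ for some scalars $\sigma_\alpha$. In the coordinates $x_\alpha^\top v$, nonnegativity then says that $0\le\sigma_\alpha\le R_\alpha$. ∎

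## B Proof of Theorem 4.1

**Part 1.** On a cell, the Hessian is the sample average of $\nabla\Phi_w\nabla\Phi_w^\top$. This matrix has expectation $\frac r2I+\eta(r-1)\bar w\bar w^\top$, and Fact A.1(a) gives the bounds uniformly in $w$. The other claims follow from strict convexity on each closed cell.

The origin is not a local minimum, because $\widehat f_S(\epsilon w^*)=(1-\epsilon)^2\widehat f_S(0)$ for $\epsilon\ge0$, and $\widehat f_S(0)>0$ w.o.p.

**Part 2.** Let $w\notin\{0,w^*\}$. Since ReLU is monotone, each sample's loss has nonpositive one-sided derivative in the direction $w^*-w$. The derivative is negative if $w^\top x_s>0$ and $(w-w^*)^\top x_s\ne0$. By Fact A.1(a), at least $n/3$ samples satisfy the first condition. Almost surely at most $k-1$ violate the second. So $w$ is not a local minimum.

**Part 3.** At a local minimum of a locally Lipschitz function, $0$ is a convex combination of limits of gradients. Put $\epsilon_n=n^{-1/2}\log n$. By Fact A.1(a), every local minimum satisfies $\|\nabla f_{\mathcal D}(w)\|\lesssim(1+\|w\|)\epsilon_n$.

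The radial part of (2) first gives $\|w\|=O(1)$. The tangential part has norm $\eta(\pi-\vartheta)\sin\vartheta$, so either $\vartheta\lesssim\epsilon_n$ or $\pi-\vartheta\lesssim\sqrt{\epsilon_n}$. Using the radial part again, either $\|w-w^*\|\lesssim\epsilon_n$ or $\|w+\rho_0w^*\|\lesssim\sqrt{\epsilon_n}$.

It remains to exclude minima $w=w^*+v$ with $0<\|v\|<\epsilon_0$, for a small constant $\epsilon_0$. Let
$$D_s=\sum_i\|x_{si}\|\,\mathbf 1\{|w^{*\top}x_{si}|\le\epsilon_0\|x_{si}\|\}.$$
Inside a cell, both $\Phi_w(x_s)-y_s$ and $v^\top\nabla\Phi_w(x_s)$ are within $D_s\|v\|$ of $v^\top\nabla\Phi_{w^*}(x_s)$. For $\epsilon_0$ small, $\frac1n\sum_sD_s^2\le r/100$ w.o.p. Part 1 and Cauchy–Schwarz then give $v^\top\nabla\widehat f_S(w)\ge r\|v\|^2/8$. This inequality passes to limits and convex combinations of gradients, so there is no such minimum. ∎

## C From Local Minima to Polytopes

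This section reduces $N_n$ to a count of polytopes (Lemma C.3) and computes their total volume (Lemma C.4).

### C.1 Coordinates

Rotate so that $w^*=(-1,0)\in\mathbb R\times\mathbb R^q$, and write $x_\alpha=(z_\alpha,g_\alpha)$. Then $y_s=\sum_i(z_{si})_-$. For $u\in\mathbb R^q$, let $\bar w(u)=(1,u)/\sqrt{1+\|u\|^2}$, and define
$$\chi_\alpha(u)=\mathbf 1\{z_\alpha+g_\alpha^\top u>0\},\qquad \Phi_s(u)=\Phi_{\bar w(u)}(x_s),\qquad G_s(u)=\sum_i\chi_{si}(u)(g_{si}-z_{si}u),$$
$$Y(\rho,u)=\sum_s(\rho\Phi_s(u)-y_s)G_s(u),\qquad \widehat\rho(u)=\frac{\sum_sy_s\Phi_s(u)}{\sum_s\Phi_s(u)^2}.$$
The vector $Y(\rho,u)$ is the image of $D$ from Fact A.2, taken at $w=\rho\bar w(u)$, under the map $(z,g)\mapsto g-zu$. The kernel of this map is the line through $w$. Also, $D\perp w$ exactly when $\rho=\widehat\rho(u)$.

Write $Y(u)=Y(\rho_0,u)=\sum_sY_s(u)$. By (2),
$$\mathbb EY(u)=-n\eta\arctan(\|u\|)\,u.\tag{5}$$

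A patch $\alpha$ *cuts* a set if the hyperplane $H_\alpha=\{u:z_\alpha+g_\alpha^\top u=0\}$ meets it. Given $g_\alpha$, it cuts a set of diameter $d$ with probability $O(d\|g_\alpha\|)$. Hence, for bounded $u$ and $d$ and fixed $j\ge1$, $j'\ge0$,
$$\mathbb E\Big[(1+\|x_s\|)^{j'}\sup_{\|u'-u\|\le d}\|Y_s(u')-Y_s(u)\|^j\Big]\lesssim d.\tag{6}$$
The same holds with $\Phi_sG_s$ in place of $Y_s$.

Set
$$\gamma=\frac1{100q},\qquad \delta=n^{-1/10},\qquad h=\frac{n^{-1/2}}{\lceil n^{1/2-\gamma}\rceil}\sim n^{\gamma-1}.$$
A *block* is a half-open cube of the grid $n^{-1/2}\mathbb Z^q$. Let $U$ be the union of the blocks that meet $\{\|u\|\le n^{-1/4}\log n\}$. By Theorem 4.1, w.o.p. every spurious minimum has the form $\widehat\rho(u)\bar w(u)$ with $u\in U$. Divide each block into half-open *boxes* $J$ of side $h$, with centers $u_J$. W.o.p. every box is cut by $\widetilde O(n^\gamma)$ patches.

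For $\alpha=(s,i)$, let
$$e_\alpha=\sum_{i'\ne i}\big(\rho_0(z_{si'})_+-(z_{si'})_-\big).$$
This variable has the law of $e$, is independent of $x_\alpha$, and is almost surely nonzero.

**Claim C.1.** *W.o.p., for every box $J$ and every $u\in J$,*
$$Y(u)-Y(u_J)=na(u-u_J)+\sum_\alpha e_\alpha g_\alpha\big(\chi_\alpha(u)-\chi_\alpha(u_J)\big)+\widetilde O(n^{\gamma-1/4}).$$

*Proof.* Away from the hyperplanes, the Jacobian of $Y_s$ is
$$\rho_0G_s\nabla\Phi_s^\top-(\rho_0\Phi_s-y_s)\sum_i\chi_{si}z_{si}\,I.$$
At $u=0$ the first term has mean $aI$, and the second has mean $0$ by (1). At general $u$ the mean changes by $O(\|u\|)$. By Fact A.1(a), the Jacobian of $Y$ is $naI+\widetilde O(n^{3/4})$ throughout $U$.

On $H_\alpha\cap U$ we have $z_\alpha=\widetilde O(n^{-1/4})$. So when $\chi_\alpha$ switches from $0$ to $1$, $Y$ jumps by
$$(\rho_0\Phi_s(u)-y_s)(g_\alpha-z_\alpha u)=e_\alpha g_\alpha+\widetilde O(n^{-1/4}).$$
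Integrate along the segment from $u_J$ to $u$, which has length $O(h)$ and meets $\widetilde O(n^\gamma)$ hyperplanes. ∎

### C.2 Resampling one Gaussian vector

Let $\mathcal T=\{s:z_{s1}\ge1,\ z_{si}\le-1\text{ for }i\ge2\}$. Project $(y_s)_{s\in\mathcal T}$ onto the orthogonal complement of $(z_{s1})_{s\in\mathcal T}$. Write the result as $\lambda\cdot(c_s)_{s\in\mathcal T}$, with $\lambda\ge0$ and $\sum c_s^2=1$. Thus
$$\sum_{\mathcal T}c_sz_{s1}=0,\qquad \sum_{\mathcal T}c_sy_s=\lambda.$$
Given $s\in\mathcal T$, the variables $y_s$ and $z_{s1}$ are independent and nonconstant, because $r\ge2$. Hence $\lambda/\sqrt n=\lambda_0+o(1)$ w.o.p., for a constant $\lambda_0>0$.

Let $\beta=\sum_{\mathcal T}c_sg_{s1}$, and let $\beta'\sim\mathcal N(0,I_q)$ be independent of $S$. Form $S'$ from $S$ by replacing $g_{s1}$ with $g_{s1}+c_s(\beta'-\beta)$ for $s\in\mathcal T$. (If $\lambda=0$, set $S'=S$.) Given all the $z_\alpha$, this resamples one orthogonal component of a Gaussian array. So $S'$ has the same law as $S$. Primes denote quantities computed from $S'$.

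W.o.p., in both data sets and throughout $U$, each sample in $\mathcal T$ has its first patch active and its other patches inactive. In particular, $S$ and $S'$ have the same hyperplanes in $U$.

**Claim C.2.** *There is an $S$-measurable vector $\zeta$ such that, w.o.p., $\zeta=\widetilde O(1)$ and, uniformly on $U$,*
$$\widehat\rho\,'(u)=\rho_0+\widetilde O(n^{-1/2}),\qquad Y'(\widehat\rho\,'(u),u)=Y(u)-b'+\widetilde O(n^{-1/8}),$$
*where $b'=\lambda(\beta'-\beta)-\zeta$.*

*Proof.* By (1), $\mathbb E\Phi_s(u)^2$ is constant and $\mathbb E[y_s(\Phi_s(u)-\Phi_s(0))]=O(\|u\|^3)$. Since $\Phi_s$ is Lipschitz, Fact A.1(a) shows that the numerator and denominator of $\widehat\rho(u)$ vary by $\widetilde O(n^{1/4})$ over $U$. Resampling also changes them by $\widetilde O(n^{1/4})$. Therefore
$$\widehat\rho\,'(u)=\widehat\rho(0)+\widetilde O(n^{-3/4}),\qquad \widehat\rho(0)=\rho_0+\widetilde O(n^{-1/2}).$$

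Expanding the terms with $s\in\mathcal T$ gives
$$Y'(\rho,u)-Y(\rho,u)=-\lambda(\beta'-\beta)+\frac{\rho\,(\beta'\beta'^\top-\beta\beta^\top)u}{\sqrt{1+\|u\|^2}}.$$
For bounded $\rho$, the last term is $\widetilde O(n^{-1/4})$.

Finally, $Y(\rho,u)=Y(u)+(\rho-\rho_0)V(u)$, where $V=\sum_s\Phi_sG_s$. Rotational symmetry gives $\mathbb EV(u)=0$. By (6) and Fact A.1(a), $V(0)=\widetilde O(n^{1/2})$ and $V(u)-V(0)=\widetilde O(n^{3/8})$. The claim follows with $\zeta=(\widehat\rho(0)-\rho_0)V(0)$. ∎

### C.3 The polytopes

The hyperplanes partition each box $J$ into convex *faces* $E$, according to the signs in $\{-,0,+\}$ of $z_\alpha+g_\alpha^\top u$. Almost surely, the set $A$ of hyperplanes containing $E$ has linearly independent normals, and $\dim E=q-|A|$. For $u\in\overline E$ and $\nu\in[0,1]^A$, define
$$T_E(u,\nu)=na(u-u_J)+\sum_\alpha e_\alpha g_\alpha\big(\chi_\alpha(E)-\chi_\alpha(u_J)\big)+\sum_{\alpha\in A}\nu_\alpha e_\alpha g_\alpha .$$
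This affine map is injective, since the $g_\alpha$ with $\alpha\in A$ are orthogonal to $E$. Its image $I_E$ is a $q$-dimensional convex polytope.

Call $E$ *admissible* if $e_\alpha>0$ for all $\alpha\in A$. Put
$$m_J(b)=\sum_{E\subset J\text{ admissible}}\mathbf 1\{b\in I_E\},\qquad M(b)=\sum_Jm_J\big(b-Y(u_J)\big).$$
The function $m_J$ depends only on the samples that have a patch cutting $J$.

W.o.p. each box has $\widetilde O(n^{\gamma q})$ faces, and each $I_E$ lies within $\widetilde O(n^\gamma)$ of the origin. Let $\partial_\delta I_E$ be the closed $\delta$-neighborhood of the boundary of $I_E$. By convexity,
$$\sum_{E\subset J}\operatorname{vol}(\partial_\delta I_E)=\widetilde O\big(\delta n^{\gamma(2q-1)}\big)\le n^{-1/20}(nh)^q.\tag{7}$$

**Lemma C.3.** *$\mathbb E|N_n'-M(b')|=o(n^{q/4})$.*

*Proof.* Both counts are bounded by a polynomial in $n$, so we may assume all the w.o.p. events above.

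Fix a face $E\subset J$. Let $R'_\alpha(u)$ be the residuals for $S'$ at $w=\widehat\rho\,'(u)\bar w(u)$. For $\alpha\in A$ and $u\in E$, we have $R'_\alpha(u)=e_\alpha+\widetilde O(n^{-1/4})$. By Fact A.2, $w$ is a local minimum exactly when these residuals are nonnegative and
$$Y'(\widehat\rho\,'(u),u)+\sum_{\alpha\in A}\nu_\alpha R'_\alpha(u)(g_\alpha-z_\alpha u)=0\tag{8}$$
for some $\nu\in[0,1]^A$.

The left side of (8) is continuous on $E\times[0,1]^A$. By Claims C.1 and C.2, it is within $\delta/2$ of $T_E(u,\nu)-b$, where $b=b'-Y(u_J)$. Suppose $b\notin\partial_\delta I_E$.

If $b\notin I_E$, then (8) has no solution.

If $b\in I_E$, then $I_E$ contains the ball of radius $\delta$ around $b$. Brouwer's theorem, applied through $T_E^{-1}$ on the concentric ball of radius $\delta/2$, gives a solution of (8). For each $\alpha\in A$, the polytope $I_E$ is the sum of the segment $[0,e_\alpha g_\alpha]$ and a subset of a hyperplane. Hence $\|e_\alpha g_\alpha\|\ge2\delta$, and $R'_\alpha$ has the sign of $e_\alpha$ on $E$. So $E$ carries a local minimum exactly when it is admissible. By Theorem 4.1 it carries at most one.

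We conclude that
$$|N_n'-M(b')|\le\sum_J\sum_{E\subset J}\mathbf 1\{b'-Y(u_J)\in\partial_\delta I_E\}.$$
Given $S$, the vector $b'$ has density $O(n^{-q/2})$. By (7), the right side has conditional expectation $O(n^{-q/2}\cdot n^{-1/20}\cdot n^q\operatorname{vol}U)=o(n^{q/4})$. ∎

**Lemma C.4.** *Let $\mu_J=(nh)^{-q}\int m_J$. Then $\mathbb E(\mu_J-\kappa)^2\to0$, uniformly in $J$.*

*Proof.* For a set $A$ of $m\le q$ patches, let $H_A=\bigcap_{\alpha\in A}H_\alpha$, and let $\Gamma_A$ be the Gram determinant of $(g_\alpha)_{\alpha\in A}$. Summing the volumes of the $I_E$ gives $\mu_J=\sum_A\mu_A$, where
$$\mu_A=(nh)^{-q}(na)^{q-m}\operatorname{vol}_{q-m}(H_A\cap J)\,\sqrt{\Gamma_A}\prod_{\alpha\in A}(e_\alpha)_+ .$$

Suppose the patches of $A$ come from distinct samples. The coarea formula gives
$$\mathbb E\big[\operatorname{vol}_{q-m}(H_A\cap J)\,\big|\,(g_\alpha)\big]=\sqrt{\Gamma_A}\int_J\prod_{\alpha\in A}\frac{\exp(-(g_\alpha^\top u)^2/2)}{\sqrt{2\pi}}\,du .$$
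Here $u\to0$ uniformly on $U$, and $\mathbb E\Gamma_A=q!/(q-m)!$. There are $(1+o(1))(nr)^m/m!$ such sets. Their total contribution to $\mathbb E\mu_J$ therefore tends to
$$\sum_{m=0}^q\binom qm a^{q-m}\Big(\frac{r\,\mathbb Ee_+}{\sqrt{2\pi}}\Big)^m=\Big(a+\frac{r\,\mathbb Ee_+}{\sqrt{2\pi}}\Big)^q=\kappa .$$
The last step uses $a+r\,\mathbb Ee/\sqrt{2\pi}=\eta\big(\pi\rho_0+(r-1)(\rho_0-1)\big)=0$.

For any $A$,
$$\mu_A\lesssim(nh)^{-m}\prod_{\alpha\in A}|e_\alpha|\,\|g_\alpha\|\,\mathbf 1\{\alpha\text{ cuts }J\}.$$
Consider pairs $A,A'$ of sizes $m,m'$ whose union consists of $j$ patches from $l$ samples, so that $l\le j\le m+m'$. There are $O(n^l)$ such pairs, and each has $\mathbb E[\mu_A\mu_{A'}]\lesssim(nh)^{-m-m'}h^j$. Their total is $O((nh)^{l-m-m'})$, which tends to zero unless $l=m+m'$. If $l=m+m'$, all the samples are distinct, and $\mu_A,\mu_{A'}$ are independent.

Hence $\mathbb E\mu_J^2\to\kappa^2$. Taking $A'=\emptyset$ in the same estimate gives $\mathbb E\mu_J\to\kappa$. ∎

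## D Positivity of the Local Time

In this section $\omega\ne0$ is fixed. We write $H=-\eta\Pi(\omega)$, $X(v)=Hv+B(v)$ and $\ell=\ell_\omega$. The *occupation measure* of $X$ on a set $Q$ is the image under $X$ of Lebesgue measure on $Q$.

**Lemma D.1.** *Almost surely, $\ell$ is a density of the occupation measure on $\mathbb R^q$, and $0<\ell(b)<\infty$ for almost every $b$. Moreover, $0<\ell(0)<\infty$ almost surely, and $\mathbb E[1/\ell(0)]=|\det H|$.*

*Proof.* **Existence.** The field $B$ has stationary increments and is self-similar with index $1/2$. So $\sup_{\|v\|\le R}\|B(v)\|$ is $O(\sqrt R)$ in every $L^p$, and almost surely $B(v)=o(\|v\|)$ at infinity. Thus $X$ is proper, and it is onto by Brouwer's theorem.

On a cube $Q$, the Fourier transform of the occupation measure has expected squared modulus at most
$$\int_Q\int_Q\exp(-c\|\theta\|^2\|v-v'\|)\,dv\,dv'\lesssim\min(1,\|\theta\|^{-2q}).$$
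This is integrable in $\theta$, so the measure has a density $\ell^Q\in L^2$. By properness and Lebesgue differentiation, $\ell$ is an almost everywhere finite density of the full occupation measure.

**Decomposition into scales.** For a standard Gaussian $g\in\mathbb R^q$, we have $\Pi(v)=\sqrt{\pi/2}\;\mathbb E[|g^\top v|gg^\top]$. Polar coordinates then give
$$\Pi(v)=c_q\int(1-\cos\xi^\top v)\,\xi\xi^\top\|\xi\|^{-q-3}\,d\xi .$$
Split this spectral measure into the ball $\|\xi\|\le1$ and the shells $2^{j-1}<\|\xi\|\le2^j$. This yields
$$B=B_0+\sum_{j\ge1}(B_j-B_j(0)),$$
with independent smooth Gaussian fields $B_j$. For $j\ge1$, the fields $2^{j/2}B_j(2^{-j}\cdot)$ are stationary and have a common law.

Adding a random constant to $X$ does not affect positivity almost everywhere. So we consider $\widetilde X(v)=Hv+\sum_{j\ge0}B_j(v)$, with local time $\widetilde\ell$. Let $\widetilde X_j$ be its partial sums, and let $\mathcal F_j=\sigma(B_0,\dots,B_j)$. By Fubini, it suffices to fix $b$ and show that $\widetilde\ell(b)>0$ almost surely.

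**Infinitely many good scales.** For $j\ge1$, put
$$K_j(v)=\sup_{\|v'-v\|\le2^{-j}}\big(2^{j/2}\|B_j(v')\|+2^{-j/2}\|\nabla B_j(v')\|\big).$$
At a fixed point, the same suprema over balls of twice the radius are i.i.d. in $j$ and have exponential moments. So for a large constant $C$, the first $m$ of them sum to more than $Cm$ with probability at most $2^{-(q+1)m}$. Take a union bound over a $2^{-m}$-net of a bounded set, and apply Borel–Cantelli. Almost surely, *for every* $v$,
$$\sum_{j\le m}K_j(v)\le Cm\quad\text{for all large }m.\tag{9}$$

Choose $v_*$ with $\widetilde X(v_*)=b$. For $\|v-v_*\|\le2^{-j}$,
$$\|\widetilde X_j(v)-b\|\le\|\widetilde X_j(v)-\widetilde X_j(v_*)\|+\sum_{i>j}\|B_i(v_*)\|\le2^{-j/2}\Big(o(1)+\sum_{i\ge1}2^{-|i-j|/2}K_i(v_*)\Big).$$
By (9), the average of the last sum over $j\le m$ is eventually bounded by a deterministic constant. Hence, for a deterministic $C'$, the $\mathcal F_j$-measurable event
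$$\mathcal A_j=\big\{\|\widetilde X_j-b\|<C'2^{-j/2}\text{ on some closed ball of radius }2^{-j}\big\}$$
occurs for infinitely many $j$, almost surely.

**A constant chance at each good scale.** Let $Z=\sum_{i\ge1}B_i$. The vectors $Z(v)\pm Z(v')$ are independent, with covariances proportional to
$$\int_{\|\xi\|>1}\big(1\pm\cos\xi^\top(v-v')\big)\,\xi\xi^\top\|\xi\|^{-q-3}\,d\xi.$$
For $\|v-v'\|\le2$, these are at least $cI$ and $c\|v-v'\|I$, respectively. So the density of $(Z(v),Z(v'))$ is $O(\|v-v'\|^{-q/2})$, which is integrable over pairs in the unit ball.

Let $f$ be any deterministic measurable function on the unit ball with $\|f\|\le C'$. For $\epsilon\le1$, the variable
$$\epsilon^{-q}\operatorname{vol}\{v:\|v\|\le1,\ \|Z(v)+f(v)\|\le\epsilon\}$$
then has mean at least $c$ and bounded second moment. By the Paley–Zygmund inequality, it exceeds $c/2$ with probability at least $c'>0$, uniformly in $f$ and $\epsilon$.

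The field $\widetilde X-\widetilde X_j$ is independent of $\mathcal F_j$ and is distributed as $2^{-j/2}Z(2^j\cdot)$. On $\mathcal A_j$, choose a ball with rational center that witnesses the event, and rescale it to the unit ball. The previous bound and the reverse Fatou lemma give $\Pr[\widetilde\ell(b)>0\mid\mathcal F_j]\ge c'$ on $\mathcal A_j$. By Lévy's zero-one law, these conditional probabilities converge to $\mathbf 1\{\widetilde\ell(b)>0\}$. Since $\mathcal A_j$ occurs infinitely often, the limit is $1$.

**The value at zero.** By stationarity of increments, $\ell(X(v))$ has the law of $\ell(0)$ for every $v$. It lies in $(0,\infty)$ for almost every $v$, so $0<\ell(0)<\infty$ almost surely. For $Q=[-R,R]^q$,
$$\int_Q\frac{dv}{\ell(X(v))}=\int\frac{\ell^Q(b)}{\ell(b)}\,db .$$
Since $\ell>0$ almost everywhere, the right side lies between $\operatorname{vol}\{b:X^{-1}(b)\subset Q\}$ and $\operatorname{vol}X(Q)$. Divided by $(2R)^q$, both bounds tend to $|\det H|$ almost surely, and the upper one is bounded in $L^2$. Taking expectations gives $\mathbb E[1/\ell(0)]=|\det H|$. ∎

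## E Convergence of the Count to the Local Time

Fix $\omega\ne0$, and points $u_n\in n^{-1/2}\mathbb Z^q$ with $n^{1/4}u_n\to\omega$. Define
$$X_n(v)=n^{-1/4}\big(Y(u_n+v/\sqrt n)-Y(u_n)\big),\qquad \Xi_n=\frac{Y(0)+\lambda\beta}{\sqrt n}.$$

**Claim E.1.** *The pair $(X_n,\Xi_n)$ converges in distribution to $(X_\omega,\Xi)$, locally uniformly in $v$. Here $\Xi\sim\mathcal N(0,(\tau^2-\lambda_0^2)I)$ is independent of $X_\omega$.*

*There is also $c=c(\omega)>0$ such that, for large $n$ and with probability $1-O(R^{-1/2})$, we have $\|X_n(v)\|\ge c\|v\|$ whenever $\|v\|\ge R$ and $u_n+v/\sqrt n\in U$.*

*Proof.* By (5), $\mathbb EX_n(v)\to-\eta\Pi(\omega)v$ locally uniformly. To leading order, the covariance of $X_n(v)-X_n(v')$ comes from samples in which exactly one hyperplane separates the two points. Given $g_\alpha$, patch $\alpha$ separates them with probability $(1+o(1))|g_\alpha^\top(v-v')|/\sqrt{2\pi n}$. The increment of $Y_s$ is then $\pm e_\alpha g_\alpha+o(1)$. So the covariance tends to
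$$\frac{r\,\mathbb Ee^2}{\sqrt{2\pi}}\,\mathbb E\big[|g^\top(v-v')|gg^\top\big]=2\eta\,\mathbb E[e^2]\,\Pi(v-v').$$
The limiting cross-covariances are averages of multiples of $gg^\top$. They are therefore symmetric, and polarization gives the covariance of $B$. By (6), Fact A.1(c) applies.

Given all the $z_\alpha$, the pair $(Y(0),\beta)$ is centered Gaussian. The covariance of $Y(0)$ is $n(\tau^2+o(1))I$ w.o.p., and the cross-covariance is $\sum_{\mathcal T}c_s(\rho_0z_{s1}-y_s)I=-\lambda I$. This gives the law of $\Xi$.

We also have $\lambda\beta=\sum_{\mathcal T}(y_s-\sigma_nz_{s1})g_{s1}$, where the projection coefficient $\sigma_n$ converges to a constant. So $\Xi_n$ is a normalized i.i.d. sum up to an error that vanishes in probability. By (6), the covariance of this sum with $X_n(v)$ is $O(n^{-1/4})$. This gives joint convergence and independence.

For the last assertion, let $F(u)=\arctan(\|u\|)u$. Since $\arctan$ is increasing,
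$$(F(u)-F(u'))^\top(u-u')\ge\tfrac12\arctan(\|u'\|)\,\|u-u'\|^2.$$
Hence $\|\mathbb EX_n(v)\|\ge2c\|v\|$. By (6) and Fact A.1(b), the supremum of $\|X_n-\mathbb EX_n\|$ over the relevant $v$ with $\|v\|\le R$ has mean $O(\sqrt R)$. Apply Markov's inequality on dyadic shells. ∎

Put $v_J=\sqrt n(u_J-u_n)$. For a union $Q$ of unit lattice cubes, define
$$L_n^Q(b)=n^{-q/4}\sum_{J:\,v_J\in Q}m_J\big(n^{1/4}(b-X_n(v_J))\big).$$
For $Q=\mathbb R^q$ we write $L_n$. Thus $L_n(b)=n^{-q/4}M(Y(u_n)+n^{1/4}b)$.

**Lemma E.2.** *For bounded $Q$, $L_n^Q$ converges in distribution in $L^1(\mathbb R^q)$ to $\kappa\ell_\omega^Q$. The convergence is joint with that of Claim E.1, and joint over finitely many $Q$.*

*Proof.* **Low frequencies.** The term of box $J$ has mass $(\sqrt nh)^q\mu_J$. W.o.p. it is supported within $\widetilde O(n^{\gamma-1/4})$ of $X_n(v_J)$. By Lemma C.4 and Claim E.1, the Fourier transform $\widehat{L_n^Q}(\theta)$ converges in distribution, locally uniformly in $\theta$, to $\kappa\int_Q\exp(\mathrm i\theta^\top X_\omega(v))\,dv$.

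**High frequencies.** We claim that, for $1\le\|\theta\|\le n^{3/8}$,
$$\mathbb E\big|\widehat{L_n^Q}(\theta)\big|^2\lesssim\|\theta\|^{-2q}+n^{(\gamma-1/2)q}.\tag{10}$$
Expand the square as a sum over pairs $J,J'$. Let $d=\|u_J-u_{J'}\|$, and let $C_0$ be a large constant. By Lemma C.4, the pairs with $d<C_0h$ contribute $O((\sqrt nh)^q)$.

For any other pair, condition on the indices and values of the samples that cut $J$ or $J'$. This determines $m_J$ and $m_{J'}$. The remaining samples are i.i.d., conditioned on cutting neither box, and w.o.p. there are at least $n/2$ of them. For one of them, let $\Delta=Y_s(u_J)-Y_s(u_{J'})$. Let $\widetilde\Delta$ be an independent copy, and put $\theta'=n^{-1/4}\theta$. Then
$$1-\big|\mathbb E\exp(\mathrm i\theta'^\top\Delta)\big|^2=\mathbb E\big[1-\cos\theta'^\top(\Delta-\widetilde\Delta)\big].$$
We bound the right side from below by restricting to the following event.

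- In the first sample, $g_1$ is within $1/2$ of $(u_J-u_{J'})/d$.
- In the first sample, $z_1$ lies in the interval on which patch 1 is active throughout $J$ and inactive throughout $J'$. This interval has length at least $d/4$.
- Every other patch of the two samples has $z\in[1,2]$ and $\|g\|\le1$.

On this event, $\Delta-\widetilde\Delta=e_1g_1+O(n^{-1/4})$, and $e_1$ lies between two positive constants. Since $\|\theta'\|\le n^{1/8}$, the error changes the phase by $o(\min(\|\theta'\|,1))$. Integrating over $z_1$ and $g_1$ gives the lower bound $c\,d\min(\|\theta'\|^2,1)$.

Up to a term smaller than every power of $n$, the pair therefore contributes at most
$$C(\sqrt nh)^{2q}\exp\big(-c\|v_J-v_{J'}\|\min(\|\theta\|^2,\sqrt n)\big).$$
Summing over pairs proves (10).

**Conclusion.** Let $K$ be a smooth probability density supported in the unit ball. Let $\widetilde L_n$ be the convolution of $L_n^Q$ with $K$ rescaled to radius $\delta n^{-1/4}=n^{-7/20}$. By (7), $\|\widetilde L_n-L_n^Q\|_1\to0$ in probability.

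The transform $\widehat K$ decays faster than any power, so frequencies above $n^{3/8}$ contribute $o(1)$ to $\mathbb E\|\widetilde L_n\|_2^2$. For $\Theta\ge1$, (10) then gives
$$\mathbb E\int_{\|\theta\|>\Theta}\big|\widehat{\widetilde L_n}(\theta)\big|^2d\theta\lesssim\Theta^{-q}+n^{(\gamma-1/2+7/20)q}+o(1)=\Theta^{-q}+o(1).$$
Together with the low frequencies and Plancherel's theorem, this shows that $\widetilde L_n$ converges in distribution in $L^2$ to $\kappa\ell_\omega^Q$. The supports lie in a ball of radius $\sup_Q\|X_n\|+o(1)$, and this radius is tight. So the convergence also holds in $L^1$. Each step applies jointly to finitely many $Q$ and to $(X_n,\Xi_n)$. ∎

## F Proof of Theorem 5.3

Since $S'$ has the law of $S$, Lemma C.3 shows that it suffices to study $\Lambda_n=n^{-q/4}M(b')$. Let $\psi$ be bounded and continuous, and let $Q_0=[0,1)^q$. As $\Lambda_n$ is polynomially bounded, we may restrict all expectations to the w.o.p. events for $S$ used above.

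Given $S$, we have $b'\sim\mathcal N(-\lambda\beta-\zeta,\lambda^2I)$. Split the first factor of $\Lambda_n\psi(\Lambda_n)$ over blocks. In the term for the block with corner $u_n$, substitute $b'=Y(u_n)+n^{1/4}b$. This gives
$$\mathbb E[\Lambda_n\psi(\Lambda_n)]=n^{-q/4}\sum_{u_n}\mathbb E\int L_n^{Q_0}(b)\,\psi(L_n(b))\;p_{\lambda/\sqrt n}\Big(\frac{Y(u_n)+n^{1/4}b+\lambda\beta+\zeta}{\sqrt n}\Big)db+o(1).\tag{11}$$
This is a Riemann sum in $\omega=n^{1/4}u_n$. By (5), (6) and Fact A.1(a), on the support of $L_n^{Q_0}$ the argument of the Gaussian density equals
$$\Xi_n-\eta\|\omega\|\omega+o(1),$$
uniformly over blocks.

**Domination.** By Lemma C.4, $\int L_n^{Q_0}$ is bounded in $L^2$. Given the $z_\alpha$, the vector $\Xi_n$ is centered Gaussian with bounded covariance. By Cauchy–Schwarz, each expectation in (11) is $O(\exp(-c\|\omega\|^4))$.

**Pointwise limit.** Fix $\omega\ne0$. By Claim E.1, $L_n$ agrees with $L_n^{[-R,R)^q}$ on the support of $L_n^{Q_0}$, with probability tending to $1$ as $n\to\infty$ and then $R\to\infty$. The same holds for the local times, because $X_\omega$ is proper.

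The functional $(f,g)\mapsto\int f\psi(g)$ is continuous on $L^1\times L^1$. By Lemma E.2 and uniform integrability, the expectation in (11) tends to
$$\mathbb E\Big[\kappa\int_{Q_0}\psi\big(\kappa\ell_\omega(X_\omega(v))\big)\,dv\Big]\cdot\mathbb E\,p_{\lambda_0}(\Xi-\eta\|\omega\|\omega)=\kappa\,\mathbb E\psi(\kappa\ell_\omega(0))\;p_\tau(\eta\|\omega\|\omega).$$
Dominated convergence now gives
$$\mathbb E[\Lambda_n\psi(\Lambda_n)]\longrightarrow\kappa\int p_\tau(\eta\|\omega\|\omega)\,\mathbb E\psi(\kappa\ell_\omega(0))\,d\omega .\tag{12}$$

**The limit law.** Take $\psi(s)=\psi_0(s)/s$, with $\psi_0$ continuous and compactly supported in $(0,\infty)$. Then (12) says that the law of $\Lambda_n$ converges vaguely on $(0,\infty)$ to the measure defined by (3). By Lemma D.1, this measure has total mass
$$\int p_\tau(\eta\|\omega\|\omega)\,\det(\eta\Pi(\omega))\,d\omega=1,$$
because $\eta\Pi(\omega)$ is the Jacobian of the bijection $\omega\mapsto\eta\|\omega\|\omega$. So no mass escapes to $0$ or $\infty$, and $\Lambda_n$ converges in distribution to $\Lambda$.

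**The mean.** Taking $\psi=1$ in (12) gives
$$\mathbb E\Lambda_n\longrightarrow\kappa\,(2\pi\tau^2)^{-q/2}\int\exp\Big(-\frac{\eta^2\|\omega\|^4}{2\tau^2}\Big)d\omega=\mathbb E\Lambda.$$
Polar coordinates give (4).

**Minima inside cells.** For $N_n^\circ$, keep only the faces with $A=\emptyset$ in the definition of $m_J$. Then $\mu_J=a^q$ exactly, and every other step is unchanged. ∎
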